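\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{assumption}[lemma]{Assumption}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\zl}{\underline{z}}
\newcommand{\zu}{\overline{z}}

\begin{document}
\title{Sharp Identification with a Mismeasured Endogenous Treatment and an Arbitrary Instrument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines what a monotone instrument with arbitrary support reveals about an endogenous binary treatment that is measured with error. The error may depend on the outcome and on selection. I characterize the sharp identified set for the entire joint distribution of the true treatment and the observed variables. The set is nonempty if and only if certain alternating sums of observed distributions are nonnegative. It is a single point if and only if the path traced by these distributions has length one in total variation. Closed-form sharp bounds follow for local average treatment effects, their weighted averages, policy effects, and the average treatment effect. I also obtain sharp bounds under restrictions on misclassification. If the ranking of the instrument values is unknown, computing a sharp bound is NP-hard for a discrete instrument, whereas a relevant instrument with connected support identifies its ranking up to reversal.
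\begin{description}\item Keywords: Local average treatment effect; Misclassification; Continuous instrument; Testable implications; Partial identification\end{description}
\end{abstract}

\section{Introduction}\label{sec1}
Schooling and program participation are chosen by individuals and are often misreported in surveys. Ura (2018) analyzes the two problems jointly in the model of Imbens and Angrist (1994). His main theorem concerns a binary instrument. Let ITT be the intent-to-treat effect, and let $TV>0$ be the total variation distance between the distributions of the outcome and the measured treatment at the two instrument values. The sharp identified set for the local average treatment effect is then the interval with endpoints $\mathrm{ITT}$ and $\mathrm{ITT}/TV$, and the model has no testable implications.

Many instruments, such as distance to college or the generosity of a benefit, are not binary. Ura (2018) leaves open the extension to such instruments. He also asks about other treatment parameters and about restrictions on the error, such as one-directional misclassification. I answer these three questions with one characterization, which covers discrete, continuous, and vector-valued instruments.

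As the instrument increases, the distribution of the observed variables traces a path. Let $L$ be its length in total variation. Theorem \ref{main} shows that the model is consistent with the data exactly when all alternating sums with an odd number of terms along the path are nonnegative. In that case the population can be represented in two parts. For a part of size $L$, the data determine how treatment responds to the instrument. For the remainder, the data determine the distribution of the observed variables, and any monotone treatment response is possible.

It follows that the sharp identified set for the local average treatment effect between two instrument values $z$ and $z'$ has endpoints
$$
\frac{\mathrm{ITT}}{L(z,z')+1-L}\qquad\mbox{and}\qquad\frac{\mathrm{ITT}}{L(z,z')},
$$
where $L(z,z')$ is the length of the path between them (Theorem \ref{late}). A binary instrument has $L(z,z')=L=TV$, which gives Ura's theorem. With a richer instrument both endpoints can be tighter than those obtained from the pair $(z,z')$ alone. They can coincide even when the measured treatment is pure noise.

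Section \ref{lit} relates these results to earlier work. Section \ref{sec2} sets up the model, and Section \ref{sec3} states the results. Section \ref{sec4} gives numerical examples, and Section \ref{sec5} concludes. All proofs are in the Appendix.

\subsection{Literature review}\label{lit}
The idea of bounding the size of compliers by a total variation distance is due to Ura (2018). Two later papers are closest to this one.

Tommasi and Zhang (2024) consider a finite instrument with a known ranking. They bound the size of each complier group using the distances between adjacent instrument values, and they derive bounds on a weighted average of local effects. For adjacent values, the interval in Theorem \ref{late} (iii) is theirs. To my knowledge, its sharpness was known only in special cases, such as when a single adjacent distance is nonzero. I show that it is sharp whenever the alternating inequalities hold, and that otherwise the identified set is empty. I also give the joint identified set, which sharp bounds on weighted averages require.

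Ban, K\'edagni, and Acerenza (2026) allow for a continuous instrument in a more restrictive model, in which a person's decision to misreport is the same in both treatment states. Their bounds are sharp for a binary instrument. For a continuous instrument they give an outer set for the propensity score, and they obtain sharp bounds when misreporting is independent of the potential outcomes given the selection unobservable. Acerenza (2024) builds on their bounds. Theorem \ref{flip} gives the sharp set in their model without that independence condition.

Other work adds information. Yanagi (2019) and Calvi, Lewbel, and Tommasi (2022) use additional variables, Jiang and Ding (2020) derive sharp bounds under nondifferential error, and Kreider, Pepper, Gundersen, and Jolliffe (2012) use auxiliary information on misreporting.

For a correctly measured treatment, testable implications are given by Balke and Pearl (1997) and Heckman and Vytlacil (2005). Kitagawa (2015) and Coulibaly, Hsu, Mourifi\'e, and Wan (2024) prove sharpness results, and Lemma \ref{realize} below is a version of their constructions. My other tool is the classical Jordan decomposition of a function of bounded variation, applied to a measure-valued function.

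\section{Misclassification framework with a general instrument}\label{sec2}
The instrument $Z$ takes values in a measurable space $\bZ$. The true treatment $T^\ast\in\{0,1\}$ is unobserved. The researcher observes $Z$ and $X=(Y,T)$, where the outcome $Y$ lies in a Borel set $\mathbf{Y}\subset\mathbb{R}$ and $T\in\{0,1\}$ is the measured treatment. Let $\bX=\mathbf{Y}\times\{0,1\}$, and let $X_t=(Y_t,T_t)\in\bX$ be the counterfactual value of $X$ when the true treatment is $t$. The model is
$$
X=X_{T^\ast},\qquad T^\ast=T^\ast_Z,\qquad T^\ast_z=\tau(z,U),
$$
where $\tau$ is measurable and $U$ is an unobservable of any dimension.

A known measurable function $g:\bZ\to\mathbb{R}$ ranks the instrument values. For a scalar instrument one may take $g(z)=z$. I write $z\preceq z'$ if $g(z)\leq g(z')$, and $z\prec z'$ if $g(z)<g(z')$. Monotonicity of a function on $\bZ$ refers to $\preceq$. Section \ref{unknown} treats an unknown ranking.

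\begin{assumption}\label{a1}
(i) For each $t=0,1$, $Z$ is independent of $(X_t,U)$ and $E|Y_t|<\infty$.
(ii) If $z\preceq z'$, then $T^\ast_z\leq T^\ast_{z'}$ almost surely.
\end{assumption}

For a binary instrument and $U=(T^\ast_0,T^\ast_1)$, these are the exclusion and monotonicity conditions of Ura (2018). They restrict neither the accuracy of $T$ nor the dependence between $T_t$ and $(Y_t,U)$.

The data consist of the distribution of $Z$ and the conditional distributions $P_z$ of $X$ given $Z=z$. A model \emph{generates the data} if $Z$ has its observed distribution and $X_{T^\ast_z}\sim P_z$ for every $z\in\bZ$.\footnote{For a continuous instrument I fix a version of $z\mapsto P_z$, for example a continuous one. The results also apply with $\bZ$ replaced by any subset of probability one.} I maintain $\sup_z\int|y|dP_z<\infty$, which Assumption \ref{a1} implies. The identified set for a parameter is the set of its values over all models that satisfy the stated assumptions and generate the data. Thus every identified set below is sharp.

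Write $m(z)=\int y\,dP_z$ and $q(z)=P_z(T=1)$. The unobserved object is the family of measures
$$
Q_z(B)=\Pr(X_1\in B,\ T^\ast_z=1)=\Pr(X\in B,\ T^\ast=1\mid Z=z).
$$
Given the data, knowing $Q$ is the same as knowing the distribution of $(Y,T,T^\ast,Z)$. The true propensity score is $p(z)=Q_z(\bX)$.

For $z\prec z'$, we have $m(z')-m(z)=E[(Y_1-Y_0)(T^\ast_{z'}-T^\ast_z)]$. The local average treatment effect is therefore
$$
\theta(z,z')=E[Y_1-Y_0\mid T^\ast_z<T^\ast_{z'}]=\frac{m(z')-m(z)}{p(z')-p(z)}.
$$
More generally, for a known finite signed measure $\omega$ on $\bZ$ with $\omega(\bZ)=0$, let
$$
\theta_\omega=\frac{\int m\,d\omega}{\int p\,d\omega}.
$$
Each ratio is defined only in models where its denominator is nonzero. A difference of two point masses gives $\theta(z,z')$. The choice $d\omega=(h-E[h(Z)])dF_Z$ gives $\mathrm{Cov}(Y,h(Z))/\mathrm{Cov}(T^\ast,h(Z))$, the weighted average of local effects in Imbens and Angrist (1994). The choice $\omega=F'-F_Z$ gives the policy relevant treatment effect of changing the distribution of the instrument to $F'$ (Heckman and Vytlacil, 2005).

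\section{Identified set for the true treatment and its effects}\label{sec3}
A \emph{chain} is a finite sequence $z_0\preceq\cdots\preceq z_n$. Inequalities, suprema, and infima of measures are taken set by set. For a signed measure $\nu$, its positive part is $\nu^+$, its variation is $|\nu|$, and $\|\nu\|$ is the total mass of $|\nu|$.

Along a chain, each person changes treatment at most once. This restricts the data even though the treatment is unobserved.

\begin{lemma}\label{altlemma}
Under Assumption \ref{a1}, every chain $z_0\preceq\cdots\preceq z_{2n}$ satisfies
\begin{equation}\label{alt}
P_{z_0}-P_{z_1}+P_{z_2}-\cdots+P_{z_{2n}}\geq 0.
\end{equation}
\end{lemma}

Any increase in $P_z(B)$ must come from people who enter treatment and have $X_1\in B$. These people stay treated at all higher instrument values. I therefore accumulate the increases:
\begin{equation}\label{defA}
A_z=\sup\left\{\sum_{k=1}^n(P_{z_k}-P_{z_{k-1}})^+:\ n\geq 0,\ z_0\preceq\cdots\preceq z_n=z\right\}.
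\end{equation}
The total variation distance is $TV(z,z')=(P_{z'}-P_z)^+(\bX)=\|P_{z'}-P_z\|/2$. Hence $\ell(z)=A_z(\bX)$ is the length of the path of distributions up to $z$. Define $L=\sup_z\ell(z)$ and, when $L$ is finite, $L(z,z')=\ell(z')-\ell(z)$.

\begin{theorem}\label{main}
(i) The following are equivalent: (a) some model satisfying Assumption \ref{a1} generates the data; (b) the inequalities (\ref{alt}) hold; (c) $A_z\leq P_z$ for every $z$.

(ii) When they hold, $R=\inf_z(P_z-A_z)$ is a measure of mass $1-L$, and the identified set for $Q$ is
$$
\left\{(A_z+M_z)_{z\in\bZ}:\ M\mbox{ is a nondecreasing family of measures with }0\leq M_z\leq R\right\}.
$$
In particular, $Q$ is point-identified if and only if $L=1$.
\end{theorem}

Suppose that $\bZ=\{0,\ldots,K\}$ has its natural order and $P_k$ has density $f_k$. Then condition (c) is the single inequality
$$
\sum_{k=1}^K|f_k-f_{k-1}|\leq f_0+f_K\quad\mbox{almost everywhere},
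$$
and the density of $R$ is half the slack in it. For $K=1$ the inequality is automatic, which explains why a binary instrument yields no test. For $K=2$ it is equivalent to $f_1\leq f_0+f_2$.

Call $S\subset\bZ$ an \emph{upper set} if it equals $\{g>c\}$ or $\{g\geq c\}$ for some $c\in[-\infty,\infty]$. Let $\omega_-$ and $\omega_+$ be the infimum and supremum of $\omega(S)$ over upper sets.

\begin{theorem}\label{late}
Suppose that (\ref{alt}) holds. Under Assumption \ref{a1}, the identified sets are as follows.
\begin{itemize}
\item[(i)] For $p$, it is the set of functions $\ell+\sigma$ with $\sigma:\bZ\to[0,1-L]$ nondecreasing.
\item[(ii)] For $\theta_\omega$, it is
$$
\left\{\frac{\int m\,d\omega}{d}:\ d\neq0,\quad (1-L)\omega_-\leq d-\int\ell\,d\omega\leq(1-L)\omega_+\right\}.
$$
\item[(iii)] For $\theta(z,z')$ with $z\prec z'$ and $L(z,z')>0$, it is
\begin{equation}\label{interval}
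\left\{\frac{m(z')-m(z)}{d}:\ L(z,z')\leq d\leq L(z,z')+1-L\right\}.
\end{equation}
\end{itemize}
\end{theorem}

If $L(z,z')=0$, then $P_z=P_{z'}$, and $\theta(z,z')$ is zero whenever it is defined. Part (i) is a joint statement: all complier groups share one unallocated mass $1-L$. The sharp set for several local effects at once, or for any other function of $(m,p)$, is the image of the set in part (i).

The proofs of Theorems \ref{main} and \ref{late} use only that $\bX$ is a standard Borel space. Repeated measurements can therefore be added as components of $X$. If the measurement error may depend on $Z$, the theorems hold with $X=Y$, since $T_t$ can then be drawn from the observed conditional distribution of $T$ given $(Y,Z)$, evaluated at $(Y_t,Z)$.

\subsection{Total variation distance and the identified set}
By construction, $L(z,z')\geq TV(z,z')\geq|q(z')-q(z)|$. These are the denominators of the sharp upper bound on $|\theta(z,z')|$, of Ura's bound for the pair $(z,z')$, and of the absolute Wald estimand. The next lemma describes what a continuous instrument adds.

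\begin{lemma}\label{integral}
Suppose that Assumption \ref{a1} holds with $T^\ast_s=1\{U\leq p(s)\}$ and $U$ uniform on $[0,1]$. Let $K_t(u)$ be the distribution of $X_t$ given $U=u$. If $z\prec z'$ and $p$ takes every value between $p(z)$ and $p(z')$, then
$$
TV(z,z')=\frac12\left\|\int_{p(z)}^{p(z')}(K_1(u)-K_0(u))du\right\|,\qquad
L(z,z')=\frac12\int_{p(z)}^{p(z')}\|K_1(u)-K_0(u)\|du.
$$
\end{lemma}

The responses of different compliers can cancel in $TV(z,z')$, but not in $L(z,z')$. In particular, $L(z,z')$ equals the true size of compliers exactly when $K_0(u)$ and $K_1(u)$ are mutually singular for almost every $u$ in this range.

\subsection{Average treatment effect}
\begin{theorem}\label{ate}
Suppose that (\ref{alt}) holds, that $\bZ$ has a least element $\zl$ and a greatest element $\zu$, and that $\mathbf{Y}$ has a minimum $y_L$ and a maximum $y_U$. Under Assumption \ref{a1}, the identified set for $E[Y_1-Y_0]$ is the closed interval with endpoints
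$$
m(\zu)-m(\zl)\pm\int\max\{y-y_L,\ y_U-y\}\,dR.
$$
\end{theorem}

These are worst-case bounds in the manner of Manski (1990), applied only to the remainder $R$. Their width is at most $2(1-L)(y_U-y_L)$.

\subsection{Identifying power of bounds on misclassification}
Suppose that a validation study supports
\begin{equation}\label{budget}
\Pr(T=1,T^\ast=0)\leq\beta_1,\qquad\Pr(T=0,T^\ast=1)\leq\beta_0.
\end{equation}
One-directional misclassification is the case $(\beta_1,\beta_0)=(0,1)$ or $(1,0)$. Define $a_t(z)=A_z(T=t)$, $\rho_t=R(T=t)$, and
$$
\varphi_1=E[q(Z)-a_1(Z)]-\rho_1,\qquad\varphi_0=E[a_0(Z)].
$$

\begin{theorem}\label{rates}
Suppose that (\ref{alt}) holds. Some model satisfying Assumption \ref{a1} and (\ref{budget}) generates the data if and only if $\beta_1\geq\varphi_1$ and $\beta_0\geq\varphi_0$. In that case, for $z\prec z'$, the identified set for $p(z')-p(z)$ is $[L(z,z'),L(z,z')+H]$, where
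$$
H=\min\left\{\rho_1,\frac{\beta_1-\varphi_1}{\Pr(Z\preceq z)}\right\}+\min\left\{\rho_0,\frac{\beta_0-\varphi_0}{\Pr(Z\succeq z')}\right\}
$$
and a ratio with denominator zero is read as $\infty$. If $L(z,z')>0$, the identified set for $\theta(z,z')$ is (\ref{interval}) with $H$ in place of $1-L$.
\end{theorem}

Thus $\varphi_1$ and $\varphi_0$ are the sharp lower bounds on the probabilities of a false positive and a false negative. Unless it is refuted, (\ref{budget}) can raise the lower bound on $|\theta(z,z')|$ but never changes the upper bound.

\subsection{Misreporting that is common to both treatment states}
Ban, K\'edagni, and Acerenza (2026) assume that
\begin{equation}\label{eps}
T_0=\varepsilon,\qquad T_1=1-\varepsilon,\qquad\alpha=\Pr(\varepsilon=1)\leq\bar\alpha,
\end{equation}
for a binary $\varepsilon$ and a known $\bar\alpha\in[0,1]$. Let $D(z,z')=\max_{t=0,1}|P_{z'}-P_z|(T=t)$. Let $\Lambda(z,z')$ be the supremum of $\sum_kD(z_{k-1},z_k)$ over chains from $z$ to $z'$.

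\begin{theorem}\label{flip}
Suppose that (\ref{alt}) holds and that $\bZ$ has a least element $\zl$ and a greatest element $\zu$. Under Assumption \ref{a1} and (\ref{eps}), the identified set for $(p,\alpha)$ consists of the pairs with $\alpha\in[0,\bar\alpha]$ and
\begin{gather}
p(z')-p(z)\geq D(z,z')\quad\mbox{for all }z\preceq z',\label{f1}\\
p(\zl)\geq|q(\zl)-\alpha|,\qquad p(\zu)\leq1-|1-\alpha-q(\zu)|.\label{f2}
\end{gather}
This set is nonempty if and only if
$$
H'=q(\zu)-q(\zl)+2\min\{\bar\alpha,\ q(\zl),\ 1-q(\zu)\}-\Lambda(\zl,\zu)\geq0.
$$
In that case, for $z\prec z'$, the identified set for $p(z')-p(z)$ is $[\Lambda(z,z'),\Lambda(z,z')+H']$.
\end{theorem}

The necessity of (\ref{f1}) and (\ref{f2}) is due to Ban, K\'edagni, and Acerenza (2026). The new part is that they are sufficient once (\ref{alt}) is added. Section \ref{sec4} shows that they do not imply (\ref{alt}). The models constructed in the proof have the threshold form $T^\ast_z=1\{U\leq p(z)\}$ that those authors use.

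\subsection{Unknown ranking of the instrument values}\label{unknown}
With a correctly measured treatment, the propensity score ranks the instrument values. Here it is unobserved. I now use monotonicity in the original form of Imbens and Angrist (1994), which specifies no direction.

\begin{assumption}\label{a2}
Assumption \ref{a1} (i) holds. For each pair $z,z'$, either $T^\ast_z\leq T^\ast_{z'}$ almost surely or $T^\ast_z\geq T^\ast_{z'}$ almost surely.
\end{assumption}

\begin{theorem}\label{free}
Under Assumption \ref{a2}, a measurable function $p:\bZ\to[0,1]$ belongs to the identified set for the propensity score if and only if $|p(z')-p(z)|\geq TV(z,z')$ for all $z,z'$ and (\ref{alt}) holds for the ranking $g=p$.
\end{theorem}

For a finite instrument, the identified set for a treatment parameter is the union of its identified sets over the rankings that satisfy (\ref{alt}). Unless $\mathrm{P}=\mathrm{NP}$, this union cannot in general be evaluated in polynomial time. Let $\theta_{\mathrm{all}}=E[Y_1-Y_0\mid T^\ast_z\mbox{ is not constant in }z]$.

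\begin{theorem}\label{hard}
Under Assumption \ref{a2}, with finite $\bZ$ and rational data, it is NP-hard to decide whether the sharp upper bound on $\theta_{\mathrm{all}}$ exceeds a given rational number. This remains true when $Y$ is binary and every strict ranking satisfies (\ref{alt}).
\end{theorem}

A connected support removes the difficulty under a relevance condition. The direction must be known for one pair of values, because relabeling $T^\ast$ as $1-T^\ast$ leaves the data unchanged.

\begin{theorem}\label{connected}
Let $\bZ$ be a compact connected metric space, and fix $z,z'\in\bZ$. Consider the models satisfying Assumption \ref{a2} in which $p$ is continuous, $p(z)<p(z')$, and
\begin{equation}\label{relevance}
p(s)\neq p(s')\quad\mbox{implies}\quad TV(s,s')>0.
\end{equation}
Suppose that one of them generates the data. Then $\{P_s:s\in\bZ\}$ is a simple arc in the total variation metric. Every such model that generates the data ranks the instrument values along this arc, in the direction from $P_z$ to $P_{z'}$. The identified set for $\theta(z,z')$ is (\ref{interval}), computed with this ranking.
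\end{theorem}

Ban, K\'edagni, and Acerenza (2026, Lemma 1) recover the ranking by assuming that truthful reports are in the majority at every value of $U$. That assumption makes $q$ strictly increasing in $p$, and so it implies (\ref{relevance}). Condition (\ref{relevance}) can hold even when $T$ is uninformative.

\section{Numerical examples}\label{sec4}
First, let $Z$ equal $0,1,2$ with probabilities $1/2,1/4,1/4$, and let the data be as follows.
\begin{center}
\begin{tabular}{c|cccc}
\hline\hline
$(Y,T)$&$(1,1)$&$(1,0)$&$(0,1)$&$(0,0)$\\\hline
$P_0$&0.10&0.20&0.10&0.60\\
$P_1$&0.15&0.35&0.10&0.40\\
$P_2$&0.35&0.20&0.20&0.25\\\hline
implied $R$&0.10&0.05&0.10&0.25\\\hline
\end{tabular}
\end{center}
Here $m(2)-m(0)=0.25$, $TV(0,2)=0.35$, $L=0.5$, $\varphi_1=0$, and $\varphi_0=0.075$. The bounds on $\theta(0,2)$ are:
\begin{center}
\begin{tabular}{l|c}
\hline\hline
Ura's theorem, applied to $Z\in\{0,2\}$&$[0.250,\ 0.714]$\\
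Theorem \ref{late}&$[0.250,\ 0.500]$\\
Theorem \ref{rates} with $\beta_1=0$ and $\beta_0=0.1$&$[0.417,\ 0.500]$\\
Theorem \ref{flip} with $\bar\alpha=1$&$[0.333,\ 0.385]$\\\hline
\end{tabular}
\end{center}
By Theorem \ref{late} (ii), the identified set for $\mathrm{Cov}(Y,Z)/\mathrm{Cov}(T^\ast,Z)$ is $[0.254,0.537]$. Bounding the sizes of the two complier groups separately would give $[0.177,0.537]$. Using $T$ in place of $T^\ast$ gives $0.806$.

Second, with the same cells, let $P_0=P_2=(0.05,0.25,0.45,0.25)$ and $P_1=(0.15,0.25,0.35,0.25)$. The adjacent distances sum to only $0.2$. Moreover, $p=(0,0.5,1)$ and $\alpha=0.5$ satisfy (\ref{f1}) and (\ref{f2}). Yet $P_0-P_1+P_2$ is negative in the first cell, so the identified set under Assumption \ref{a1} is empty.

Third, let $Z$ and $U$ be independent and uniform on $[0,1]$. Let $T^\ast=1\{U\leq Z\}$ and $Y_t=U+ct$ with $0<c<1$, and let $T$ be an independent coin flip. Then $TV(z,z')=\min\{|z'-z|,c\}$. The two extreme instrument values alone give the interval $[c,1]$ for $\theta(0,1)$. But $L=1$, so the propensity score is point-identified and the sharp set is $\{c\}$.

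\section{Conclusion}\label{sec5}
This paper extends the sharp bounds of Ura (2018) from a binary instrument to an arbitrary monotone instrument, and from one parameter to the whole distribution of the true treatment and the observed variables. Two questions remain open. I do not develop inference, which for a continuous instrument requires confidence bounds on the length of a path of distributions. I also do not treat multiple instruments whose values are only partially ordered.

\appendix
\section*{Appendix: Proofs}

\subsection*{Proof of Lemma \ref{altlemma}}
Fix a Borel set $B$. Almost surely $T^\ast_{z_j}$ is nondecreasing in $j$, so the sequence $1\{X_{T^\ast_{z_j}}\in B\}$, $j=0,\ldots,2n$, changes value at most once. If it has at least three terms, two adjacent terms are equal. Deleting them preserves the alternating sum and leaves at most one change. Repeating this leaves one term, so the alternating sum is $0$ or $1$. Taking expectations gives (\ref{alt}).

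\subsection*{Proof of Theorem \ref{main}}
I use two lemmas. For $z\preceq z'$, let $A_{z,z'}$ be the supremum of the sums in (\ref{defA}) over chains from $z$ to $z'$.

\begin{lemma}\label{add}
$A_z$ and $A_{z,z'}$ are measures, and $A_{z'}=A_z+A_{z,z'}$ for $z\preceq z'$. If $A_z\leq P_z$ for every $z$, then $A$ is nondecreasing, $P-A$ is nonincreasing, and $R$ is a measure of mass $1-L$.
\end{lemma}
\begin{proof}
Adding points to a chain cannot decrease its sum, because $(\nu+\nu')^+\leq\nu^++\nu'^+$. Any two chains ending at $z$ are subsequences of a third such chain, and the same holds for chains from $z$ to $z'$. Each supremum is thus taken over an upward directed family of measures, and so is a measure.

Concatenating chains gives $A_{z'}\geq A_z+A_{z,z'}$. Inserting $z$ into a chain that ends at $z'$ gives the reverse inequality. Since $A_{z,z'}\geq(P_{z'}-P_z)^+$, the two monotonicity claims follow. Finally, the finite measures $P_z-A_z$ are totally ordered. Their infimum is therefore a measure, with mass $\inf_z(1-\ell(z))=1-L$.
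\end{proof}

\begin{lemma}\label{realize}
Let $0\leq Q_z\leq P_z$, with $Q$ nondecreasing and $P-Q$ nonincreasing, and put $p(z)=Q_z(\bX)$. Let $\nu_0,\nu_1$ be probability measures on $\bX$ with $\int|y|d\nu_t<\infty$, $\nu_1\geq Q_z$, and $\nu_0\geq P_z-Q_z$ for every $z$. Then some model satisfying Assumption \ref{a1} generates the data and $Q$, with $X_t\sim\nu_t$, $U$ uniform on $[0,1]$, and $T^\ast_z=1\{U\leq p(z)\}$. Such $\nu_0,\nu_1$ always exist.
\end{lemma}
\begin{proof}
On the set $p(\bZ)\cup\{0,1\}$ define
$$
G_1(p(z))=Q_z,\qquad G_0(p(z))=\nu_0-(P_z-Q_z),\qquad G_t(0)=0,\qquad G_t(1)=\nu_t.
$$
For each $t$ these measures are totally ordered, and $G_t(u)$ has mass $u$. Comparable measures of equal mass are equal. Hence $G_t$ is well defined and nondecreasing, and $\|G_t(u')-G_t(u)\|=|u'-u|$. Extend $G_t$ to the closure of its domain by norm continuity, and then linearly across each remaining gap in $[0,1]$. The extension is nondecreasing, and $G_t(u)$ still has mass $u$.

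Identify $\bX$ with a Borel subset of $\mathbb{R}$. The function $(u,x)\mapsto G_t(u)((-\infty,x])$ is right-continuous and has nonnegative increments on rectangles. It vanishes at $u=0$ and as $x\to-\infty$, and it tends to $u$ as $x\to\infty$. It is therefore the distribution function of a probability measure $\mu_t$ on $[0,1]\times\bX$ with a uniform first marginal and $\mu_t([0,u]\times B)=G_t(u)(B)$.

Draw $U$ uniformly. Given $U$, draw $X_0$ and $X_1$ from the conditional distributions of $\mu_0$ and $\mu_1$, with any coupling. Draw $Z$ independently, and set $T^\ast_z=1\{U\leq p(z)\}$. The function $p$ is a nondecreasing function of $g$, so it is measurable and Assumption \ref{a1} holds. Moreover,
$$
\Pr(X_1\in\cdot\,,T^\ast_z=1)=Q_z,\qquad\Pr(X_0\in\cdot\,,T^\ast_z=0)=\nu_0-G_0(p(z))=P_z-Q_z,
$$
and these measures sum to $P_z$.

For the last claim, $\sup_zQ_z$ and $\sup_z(P_z-Q_z)$ are measures of mass at most one. Under each, the integral of $|y|$ is at most $\sup_z\int|y|dP_z$. Place the missing mass at any point of $\bX$.
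\end{proof}

\emph{Part (i).} Lemma \ref{altlemma} shows that (a) implies (b). Lemmas \ref{add} and \ref{realize}, with $Q=A$, show that (c) implies (a).

Assume (b), and fix a chain $z_0\preceq\cdots\preceq z_n=z$. Let $f_k$ be the density of $P_{z_k}$ with respect to $\sum_jP_{z_j}$. Partition $\bX$ into finitely many cells according to the set $\{k:f_k(x)>f_{k-1}(x)\}$. Let $B$ be a Borel subset of the cell on which this set is $\{k_1<\cdots<k_r\}$. Then
$$
P_z(B)-\sum_{k=1}^n(P_{z_k}-P_{z_{k-1}})^+(B)=\sum_{j=1}^r\left[P_{z_{k_j-1}}(B)-P_{z_{k_j}}(B)\right]+P_z(B).
$$
The right-hand side is the alternating sum along the chain $z_{k_1-1},z_{k_1},\ldots,z_{k_r-1},z_{k_r},z$, so it is nonnegative. Summing over cells and taking the supremum over chains gives (c).

\emph{Part (ii).} Take a model that generates the data. By Assumption \ref{a1} (ii), $Q$ is nondecreasing, and $P_z-Q_z=\Pr(X_0\in\cdot\,,T^\ast_z=0)$ is nonnegative and nonincreasing. For $z\preceq z'$, the measure $Q_{z'}-Q_z$ therefore dominates both $0$ and $P_{z'}-P_z$. Hence it dominates $(P_{z'}-P_z)^+$. Summing along chains gives
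$$
Q_z\geq A_z,\qquad Q_{z'}-Q_z\geq A_{z,z'}=A_{z'}-A_z.
$$
So $M=Q-A$ is nonnegative and nondecreasing. Given $z$ and $s$, let $s'$ be a larger one of the two. Then
$$
M_z\leq M_{s'}\leq P_{s'}-A_{s'}\leq P_s-A_s.
$$
Taking the infimum over $s$ gives $M_z\leq R$.

Conversely, let $M$ be as in the theorem. By Lemma \ref{add}, $Q=A+M$ is nonnegative and nondecreasing, and $P-Q=(P-A)-M$ is nonnegative and nonincreasing. Lemma \ref{realize} provides a model. Both $M\equiv0$ and $M\equiv R$ are allowed, so $Q$ is unique if and only if $R=0$.

\subsection*{Proof of Theorem \ref{late}}
(i) For necessity, take $\sigma(z)=M_z(\bX)$ in Theorem \ref{main}. For sufficiency, take $M_z=\sigma(z)R/(1-L)$, or $M\equiv0$ if $L=1$.

(ii) For $\sigma$ as in (i), each set $\{\sigma>v\}$ is an upper set. Fubini's theorem gives
$$
\int\sigma\,d\omega=\int_0^{1-L}\omega(\{\sigma>v\})dv\in[(1-L)\omega_-,(1-L)\omega_+].
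$$
Upper sets are nested, so any sequence of them has a monotone subsequence, whose limit is an upper set. By continuity of $\omega$, the values $\omega_\pm$ are attained at upper sets $S_\pm$. The functions $\sigma=(1-L)(\lambda1_{S_+}+(1-\lambda)1_{S_-})$, $\lambda\in[0,1]$, attain every point of the interval.

(iii) If $\omega$ is the point mass at $z'$ minus the point mass at $z$, then $\omega_-=0$ and $\omega_+=1$.

\subsection*{Proof of Lemma \ref{integral}}
Define $N(du,dx)=du\,(K_1(u)-K_0(u))(dx)$ on $(p(z),p(z')]\times\bX$. For $z\preceq s\preceq s'\preceq z'$, we have $P_{s'}-P_s=N((p(s),p(s')]\times\cdot)$. This gives the first formula.

Every finite partition of $(p(z),p(z')]$ into intervals $I_k=(u_{k-1},u_k]$ comes from a chain. By Lemma \ref{add}, $2L(z,z')=\sup\sum_k\|N(I_k\times\cdot)\|$. This is the variation of $N$ on the algebra generated by the rectangles $(u,u']\times B$. That algebra generates the product $\sigma$-field, so $2L(z,z')=\|N\|$. Let $\xi$ be the density of $N$ with respect to $du\,(K_0(u)+K_1(u))(dx)$. For almost every $u$, $\xi(u,\cdot)$ is a density of $K_1(u)-K_0(u)$. Integrating $|\xi|$ gives the second formula.

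\subsection*{Proof of Theorem \ref{ate}}
Let $w(y)=\max\{y-y_L,y_U-y\}$. In any model that generates the data,
$$
E[Y_1-Y_0]=m(\zu)-m(\zl)+E[(Y_1-Y_0)T^\ast_{\zl}]+E[(Y_1-Y_0)(1-T^\ast_{\zu})].
$$
Tied instrument values have the same $P_z$, so $A_{\zl}=0$. Also $R=P_{\zu}-A_{\zu}$. Thus $\Pr(X_1\in\cdot\,,T^\ast_{\zl}=1)=M_{\zl}$ and $\Pr(X_0\in\cdot\,,T^\ast_{\zu}=0)=R-M_{\zu}$. These measures sum to at most $R$, and $|Y_1-Y_0|\leq w(Y_t)$ for each $t$. The bounds follow.

Let $B=\{y\geq(y_L+y_U)/2\}$, and let $\delta_L$ and $\delta_U$ be point masses on $\bX$ with outcomes $y_L$ and $y_U$. Take $M_z=R(\cdot\cap B)$ for every $z$, and apply Lemma \ref{realize} with
$$
\nu_1=Q_{\zu}+R(B^c)\delta_U,\qquad\nu_0=P_{\zl}-Q_{\zl}+R(B)\delta_L.
$$
Since $Q_{\zu}=P_{\zu}-R(\cdot\cap B^c)$ and $Q_{\zl}=R(\cdot\cap B)$,
$$
\int y\,d(\nu_1-\nu_0)=m(\zu)-m(\zl)+\int_{B^c}(y_U-y)dR+\int_B(y-y_L)dR,
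$$
which is the upper endpoint. Interchanging $B$ with $B^c$ and $\delta_L$ with $\delta_U$ gives the lower endpoint. Convex combinations of the two triples $(Q,\nu_0,\nu_1)$ satisfy the conditions of Lemma \ref{realize} and give all intermediate values.

\subsection*{Proof of Theorem \ref{rates}}
Put $e_t(s)=M_s(T=t)$. By Theorem \ref{main}, a pair $(e_0,e_1)$ is attainable if and only if
\begin{equation}\label{ecrit}
e_t:\bZ\to[0,\rho_t]\mbox{ is nondecreasing for }t=0,1.
\end{equation}
For sufficiency, take $M_s=\sum_te_t(s)R(\cdot\cap\{T=t\})/\rho_t$, omitting terms with $\rho_t=0$. The misclassification probabilities are
$$
\Pr(T=1,T^\ast=0)=\varphi_1+E[\rho_1-e_1(Z)],\qquad\Pr(T=0,T^\ast=1)=\varphi_0+E[e_0(Z)].
$$
Both expectations are nonnegative, and both vanish at $e_1\equiv\rho_1$, $e_0\equiv0$. This proves the first claim.

Let $h_t=e_t(z')-e_t(z)\in[0,\rho_t]$, so that $p(z')-p(z)=L(z,z')+h_0+h_1$. By (\ref{ecrit}),
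$$
\rho_1-e_1(s)\geq h_11\{s\preceq z\},\qquad e_0(s)\geq h_01\{s\succeq z'\}.
$$
For any $h_t\in[0,\rho_t]$, the functions defined by equality here satisfy (\ref{ecrit}) and have increments $h_t$. Hence $(h_0,h_1)$ is attainable under (\ref{budget}) if and only if $h_t\in[0,\rho_t]$, $h_1\Pr(Z\preceq z)\leq\beta_1-\varphi_1$, and $h_0\Pr(Z\succeq z')\leq\beta_0-\varphi_0$. The sum $h_0+h_1$ ranges over $[0,H]$.

\subsection*{Proof of Theorem \ref{flip}}
Let $b_t(z)=Q_z(T=t)$. Under (\ref{eps}), $b_0+b_1=p$ and $b_0+(q-b_1)=\alpha$. Hence
\begin{equation}\label{bt}
b_1=(p+q-\alpha)/2,\qquad b_0=(p-q+\alpha)/2.
\end{equation}
For an arbitrary pair $(p,\alpha)$, the functions (\ref{bt}) come from some $Q$ in Theorem \ref{main} if and only if $e_t=b_t-a_t$ satisfies (\ref{ecrit}). I show that this is equivalent to (\ref{f1}) and (\ref{f2}).

Let $\Delta$ denote an increment from $z$ to $z'\succeq z$. By Lemma \ref{add} and summation along chains, $e_t$ is nondecreasing if and only if $\Delta b_t\geq(\Delta P)^+(T=t)$ for all such pairs. Since $2\Delta b_t=\Delta p+\Delta P(T=t)$, this says $\Delta p\geq|\Delta P|(T=t)$. For $t=0,1$ together, it is (\ref{f1}). Given monotonicity, $0\leq e_t\leq\rho_t$ is equivalent to $b_t(\zl)\geq0$ and $b_t(\zu)\leq P_{\zu}(T=t)$. For $t=0,1$ together, this is (\ref{f2}). Necessity follows.

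For sufficiency, take such a $Q$. By (\ref{bt}), for every $z$,
$$
Q_z(T=0)+(P_z-Q_z)(T=1)=\alpha,\qquad Q_z(T=1)+(P_z-Q_z)(T=0)=1-\alpha.
$$
By adding point masses, we can therefore choose probability measures $\nu_1\geq Q_{\zu}$ and $\nu_0\geq P_{\zl}-Q_{\zl}$ with $\nu_1(T=0)=\nu_0(T=1)=\alpha$. In the proof of Lemma \ref{realize}, the identity $G_1(u)(T=0)=G_0(u)(T=1)$ then holds on $p(\bZ)\cup\{0,1\}$. Both extension steps preserve it. So $\Pr(T_1=0\mid U)=\Pr(T_0=1\mid U)$ almost surely. Given $U$, draw $\varepsilon$ with this probability of being one, and set $T_0=\varepsilon$ and $T_1=1-\varepsilon$. Draw $Y_t$ from its conditional distribution under $\mu_t$ given $(U,T_t)$. This coupling satisfies (\ref{eps}).

Finally, $D$ satisfies the triangle inequality, so $\Lambda$ is additive along chains, as in Lemma \ref{add}. It is finite because $D\leq2TV$. Condition (\ref{f1}) says that $p-\Lambda(\zl,\cdot)$ is nondecreasing. Condition (\ref{f2}) implies
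$$
p(\zu)-p(\zl)\leq1-|1-\alpha-q(\zu)|-|q(\zl)-\alpha|.
$$
Over $[0,\bar\alpha]$, the right-hand side is maximized at $\alpha^\circ=\min\{\bar\alpha,q(\zl),1-q(\zu)\}$, where it equals $\Lambda(\zl,\zu)+H'$. The total increase of $p-\Lambda(\zl,\cdot)$ is thus at most $H'$. This gives $H'\geq0$ and the stated bounds. For each $h\in[0,H']$, the pair
$$
\alpha=\alpha^\circ,\qquad p(s)=|q(\zl)-\alpha^\circ|+\Lambda(\zl,s)+h1\{s\succeq z'\}
$$
satisfies (\ref{f1}) and (\ref{f2}), and has $p(z')-p(z)=\Lambda(z,z')+h$.

\subsection*{Proof of Theorem \ref{free}}
Two almost surely ordered indicators with equal means are almost surely equal. A model satisfying Assumption \ref{a2} therefore satisfies Assumption \ref{a1} with $g=p$. Necessity follows from Lemma \ref{altlemma} and Theorem \ref{late} (i).

Conversely, take $g=p$. Summing the distance inequalities along chains gives $\ell(z)\leq p(z)$, and $\ell(z')-\ell(z)\leq p(z')-p(z)$ for $z\preceq z'$. Taking the supremum over $z'$ gives $L-\ell(z)\leq1-p(z)$. So $p-\ell$ is nondecreasing with values in $[0,1-L]$, and Theorem \ref{late} (i) provides a model.

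\subsection*{Proof of Theorem \ref{hard}}
A grid graph is a finite subset of $\mathbb{Z}^2$ with an edge between any two points at distance one. Deciding whether a grid graph has a Hamiltonian path between two given vertices $v\neq v'$ is NP-complete (Itai, Papadimitriou, and Szwarcfiter, 1982).

Take an instance with $n\geq2$ vertices. We may assume that it is connected and, after a translation, contained in $\{1,\ldots,n\}^2$. Let $\bZ$ be its vertex set, with $Z$ uniform. Put $c_v=-1/4$, $c_{v'}=1/4$, and $c_z=0$ otherwise. With $\eta=1/(4n(n+1))$ and $z=(i,j)$, define the probabilities of $(Y,T)$ by
\begin{align*}
P_z(1,1)&=\tfrac14+\eta(c_z+i),&P_z(1,0)&=\tfrac14+\eta(c_z-i),\\
P_z(0,1)&=\tfrac14+\eta(-c_z+j),&P_z(0,0)&=\tfrac14+\eta(-c_z-j).
\end{align*}
Under a strict ranking, repeated points of a chain are adjacent and cancel in pairs. Each sum in (\ref{alt}) then has an odd number of terms, at most $n$. At each point of $\bX$ it is at least $1/4-n\eta(n+1)=0$. So every strict ranking satisfies (\ref{alt}).

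We have $m(z)=1/2+2\eta c_z$. For distinct vertices with differences $\Delta i,\Delta j,\Delta c$,
$$
TV(z,z')/\eta=\max\{|\Delta i|,|\Delta c|\}+\max\{|\Delta j|,|\Delta c|\},
$$
which lies between $|\Delta i|+|\Delta j|$ and $|\Delta i|+|\Delta j|+|\Delta c|$. A model satisfies Assumption \ref{a2} if and only if it satisfies Assumption \ref{a1} for some strict ranking $z_1\prec\cdots\prec z_n$, and then $\theta_{\mathrm{all}}=\theta(z_1,z_n)$. By Theorem \ref{late} (iii), the sharp upper bound exceeds $1/n$ if and only if some ranking has
$$
\frac{2\eta(c_{z_n}-c_{z_1})}{\sum_{k=2}^nTV(z_{k-1},z_k)}>\frac1n.
$$
A Hamiltonian path from $v$ to $v'$ gives a ratio of at least $1/(n-1/2)$. Any other ranking from $v$ to $v'$ has a step with $|\Delta i|+|\Delta j|\geq2$, so its ratio is at most $1/n$. If $(z_1,z_n)\neq(v,v')$, the numerator is at most $\eta/2$, and the ratio is at most $1/(2(n-1))\leq1/n$. Thus the bound exceeds $1/n$ exactly when the Hamiltonian path exists. The construction takes polynomial time.

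\subsection*{Proof of Theorem \ref{connected}}
Take a model in the stated class that generates the data. Its range $p(\bZ)$ is a nondegenerate compact interval. By Theorem \ref{free}, $\Gamma(p(s))=P_s$ defines a Lipschitz map on this interval. By (\ref{relevance}), $\Gamma$ is injective, so it is a homeomorphism onto $\{P_s:s\in\bZ\}$. If $(\tilde p,\tilde\Gamma)$ comes from a second such model, then $\tilde\Gamma^{-1}\circ\Gamma$ is a homeomorphism between intervals and hence strictly monotone. It sends $p(z)<p(z')$ to $\tilde p(z)<\tilde p(z')$, so it is increasing. All these models therefore satisfy Assumption \ref{a1} with the ranking $g=p$. Since $L(z,z')\geq TV(z,z')>0$, Theorem \ref{late} shows that $\theta(z,z')$ lies in (\ref{interval}).

Conversely, for $h\in[0,1-L]$, let
$$
p_h(s)=\ell(s)+h\min\left\{1,\frac{\max\{\ell(s)-\ell(z),0\}}{L(z,z')}\right\}.
$$
By Theorem \ref{late} (i), some model with propensity score $p_h$ generates the data. The function $p_h$ is continuous because $|\ell(s)-\ell(s')|\leq|p(s)-p(s')|$. If $P_s=P_{s'}$, then $p(s)=p(s')$ and so $p_h(s)=p_h(s')$, which is (\ref{relevance}). Finally, $p_h(z')-p_h(z)=L(z,z')+h>0$. Every point of (\ref{interval}) is therefore attained.

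\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Acerenza, S. (2024). Partial identification of marginal treatment effects with discrete instruments and misreported treatment. \emph{Oxford Bulletin of Economics and Statistics}, 86. arXiv:2110.06285.
\item Balke, A., and J. Pearl (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{Journal of the American Statistical Association}, 92.
\item Ban, K., D. K\'edagni, and S. Acerenza (2026). Local average and marginal treatment effects with a misclassified treatment. arXiv:2105.00358, version of June 2026.
\item Calvi, R., A. Lewbel, and D. Tommasi (2022). LATE with missing or mismeasured treatment. \emph{Journal of Business \& Economic Statistics}, 40.
\item Coulibaly, M., Y.-C. Hsu, I. Mourifi\'e, and Y. Wan (2024). A sharp test for the judge leniency design. arXiv:2405.06156.
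\item Heckman, J. J., and E. Vytlacil (2005). Structural equations, treatment effects, and econometric policy evaluation. \emph{Econometrica}, 73.
\item Imbens, G. W., and J. D. Angrist (1994). Identification and estimation of local average treatment effects. \emph{Econometrica}, 62.
\item Itai, A., C. H. Papadimitriou, and J. L. Szwarcfiter (1982). Hamilton paths in grid graphs. \emph{SIAM Journal on Computing}, 11.
\item Jiang, Z., and P. Ding (2020). Measurement errors in the binary instrumental variable model. \emph{Biometrika}, 107.
\item Kitagawa, T. (2015). A test for instrument validity. \emph{Econometrica}, 83.
\item Kreider, B., J. V. Pepper, C. Gundersen, and D. Jolliffe (2012). Identifying the effects of SNAP (food stamps) on child health outcomes when participation is endogenous and misreported. \emph{Journal of the American Statistical Association}, 107.
\item Manski, C. F. (1990). Nonparametric bounds on treatment effects. \emph{American Economic Review}, 80.
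\item Tommasi, D., and L. Zhang (2024). Bounding program benefits when participation is misreported. \emph{Journal of Econometrics}, 238, 105556.
\item Ura, T. (2018). Heterogeneous treatment effects with mismeasured endogenous treatment. \emph{Quantitative Economics}, 9. arXiv:1511.04162.
\item Yanagi, T. (2019). Inference on local average treatment effects for misclassified treatment. \emph{Econometric Reviews}, 38.
\end{list}
\end{document}
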